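# On a Short Proof of Perfect Classification by the Generalized Average Distance Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized scale adjusted average distance (gSAVG) classifier of Roy, Sarkar and Dutta (2020) is designed for high dimension, low sample size (HDLSS) data. Their main theorem states that its misclassification probability vanishes as the dimension grows. The existing argument passes through the concentration of all pairwise dissimilarities. In this article, we bypass that step and obtain the theorem from a single application of Chebyshev's inequality, with an explicit error bound that is free of the sample sizes. The proof covers the weak dependence assumption exactly as it was stated, with signed correlations. An example shows that this assumption does not by itself yield concentration.

## 1 INTRODUCTION

Suppose that $\mathbf X_1,\dots,\mathbf X_{n_1}\sim F_1$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}\sim F_2$ are training observations in $\mathbb R^D$, with $n_1,n_2\ge2$. A test point $\mathbf Z$, drawn from $F_1$ or $F_2$, is to be assigned to its class. All these vectors are independent.

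Comparing the average squared distances from $\mathbf Z$ to the two samples can fail in high dimensions, because a difference in scales may dominate the comparison (Hall et al., 2005). Chan and Hall (2009) removed this effect by subtracting half of each within-sample average. Roy et al. (2020) then split the coordinates into $B$ blocks of sizes $D_b<D_0$, with $D_0$ fixed, and replaced the squared distance by

$$h(\mathbf u,\mathbf v)=B^{-1}\sum_{b=1}^B\gamma\big(D_b^{-1}\|\mathbf u_b-\mathbf v_b\|^2\big).$$

Here $\gamma:[0,\infty)\to[0,\infty)$ is continuous and increasing, with $\gamma(0)=0$. The resulting rule is the gSAVG classifier. Their main theorem says that its error tends to zero when $\gamma$ has a non-constant completely monotone derivative and the assumptions (A1)–(A3), recalled in Section 2.1, hold.

The only earlier argument known to us is the one in that paper and in Roy et al. (2022). It has four stages:

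1. A concentration lemma says that each $h(\mathbf U,\mathbf V)$ approaches its mean in probability.
2. This is transferred to the discriminant, with the sample sizes held fixed.
3. The mean of the discriminant is studied through a characterization theorem of Baringhaus and Franz (2010).
4. Assumption (A3) converts convergence in probability into a statement about the error.

We take this outline from the main texts of the two papers, and have not examined their supplementary proofs.

The first stage needs care, because (A2) controls a sum of correlations without absolute values. Remark L.13 of arXiv:2612.23958 shows that such a condition does not make Euclidean distances concentrate. For a general $\gamma$, even the classifier can fail.

To see this, take $\gamma(t)=t^2$ and arrange the blocks in groups of five (**Example 1**). Let $s,t_1,t_2,\dots$ be uniform on $\{0,1\}$ and $\epsilon_1,\epsilon_2,\dots$ be uniform on $\{-1,1\}$, all independent. Block $b$ of an observation is given by the following table.

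| Position of $b$ in its group | 1 | 2, 3, 4 | 5 |
|---|---|---|---|
| Under $F_1$ | $s$ | $2\epsilon_b\,(s,1-s)$ | $t_b$ |
| Under $F_2$ | $t_b$ | $2\epsilon_b\,(t_b,1-t_b)$ | $1+t_b$ |

Here (A1)–(A3) hold, but $h$ does not concentrate, and the error for $\mathbf Z\sim F_1$ has lower limit at least $2^{-n_1}$. The concentration lemma is therefore false in the generality in which it was stated. The theorem is not contradicted, since $\gamma'(t)=2t$ is not completely monotone. However, any complete proof must use the hypothesis on $\gamma$ to control the fluctuations of the discriminant, and not merely its mean.

In this article, we replace the four stages by one inequality, which is stated in Section 2. If (A2) is read with absolute values, the theorem follows from it in one line. For (A2) as stated, Section 2.1 adds a short computation with inner products. Section 3 contains concluding remarks. The proofs and the verification of Example 1 follow the references.

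Several ingredients are known. For the Euclidean classifier, Aoshima and Yata (2014) proved consistency from the variance of the discriminant, under conditions on the covariance matrices; this is the argument closest to ours. Treating energy distances through a Hilbert space embedding is standard (Schoenberg, 1938; Lyons, 2013; Sejdinovic et al., 2013). The orthogonality that we use is that of Hoeffding (1948). The non-negative terms that it produces are squared distance covariances between blocks, which also appear in Chakraborty and Zhang (2021). To our knowledge, the reweighting that extracts a covariance bound from (A2) is new, as is Example 1.

## 2 AN ERROR BOUND FOR THE gSAVG CLASSIFIER

The classifier chooses $F_1$ when $T>0$ and $F_2$ otherwise, where

$$
\begin{aligned}
T={}&\frac1{n_2}\sum_{l}h(\mathbf Z,\mathbf Y_l)-\frac1{n_2(n_2-1)}\sum_{l<k}h(\mathbf Y_l,\mathbf Y_k)\\
&-\frac1{n_1}\sum_{l}h(\mathbf Z,\mathbf X_l)+\frac1{n_1(n_1-1)}\sum_{l<k}h(\mathbf X_l,\mathbf X_k).
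\end{aligned}\tag{1}
$$

Let $\Delta$ be the larger of its two error probabilities, for $\mathbf Z\sim F_1$ and for $\mathbf Z\sim F_2$. Then $\Delta$ bounds the misclassification probability under any class priors.

Throughout, $\mathbf U\sim F_j$ and $\mathbf V\sim F_{j'}$ are independent, with $j,j'\in\{1,2\}$. Put

$$\tilde h(j,j')=E\,h(\mathbf U,\mathbf V),\qquad \psi=2\tilde h(1,2)-\tilde h(1,1)-\tilde h(2,2).$$

Any part of $h$ that depends on only one of its two arguments cancels in (1). This leads to the following lemma.

**Lemma 2.1.** *Suppose that the $\tilde h(j,j')$ are finite and $\psi>0$. If a measurable function $f:\mathbb R^D\to\mathbb R$ satisfies*

$$\operatorname{Var}\{h(\mathbf U,\mathbf V)-f(\mathbf U)-f(\mathbf V)\}\le v\quad\text{for all }j,j',$$

*then $\Delta\le36v/\psi^2$.*

### 2.1 Perfect Classification in the HDLSS Asymptotic Regime

Write $W_b=\gamma(D_b^{-1}\|\mathbf U_b-\mathbf V_b\|^2)$. The assumptions of Roy et al. (2020) are, for all $j,j'$:

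- **(A1)** $E\,W_b^2\le C_1<\infty$ for all $b$.
- **(A2)** $\sum_{b<b'}\operatorname{Corr}(W_b,W_{b'})=o(B^2)$.
- **(A3)** $\liminf_{B\to\infty}\psi>0$.

A correlation involving a constant variable is taken to be zero. Since the block sizes are bounded, $D\to\infty$ forces $B\to\infty$.

If (A2) is read with absolute values, nothing more is needed. Lemma 2.1 with $f=0$ gives, for every $\gamma$ and all large $B$,

$$\Delta\le\frac{36\,C_1}{\psi^2B^2}\max_{j,j'}\sum_{b,b'}|\operatorname{Corr}(W_b,W_{b'})|\longrightarrow0.\tag{2}$$

For (A2) as stated, we choose a different $f$. Define $\eta\ge0$ by

$$\eta^2=\frac{C_1}{B^2}\max_{j=j'}\sum_{b,b'}\operatorname{Corr}(W_b,W_{b'}).$$

The sum is the variance of a sum of standardized variables, so it is non-negative. Its diagonal contributes at most $B$, so (A2) gives $\eta\to0$.

We use one classical, deterministic fact.

**Fact (Schoenberg, 1938).** *If $\gamma$ is continuous on $[0,\infty)$, $\gamma(0)=0$ and $\gamma'$ is completely monotone on $(0,\infty)$, then for every $d$ there is a continuous map $\phi:\mathbb R^d\to\ell^2$ with $\|\phi(\mathbf u)-\phi(\mathbf v)\|^2=\gamma(\|\mathbf u-\mathbf v\|^2)$.*

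Take such a map $\phi_b$ for each block, and stack the vectors $B^{-1/2}\phi_b(D_b^{-1/2}\mathbf u_b)$ into one vector $\Phi(\mathbf u)\in\ell^2$. Each coordinate of $\Phi$ belongs to one block, and

$$h(\mathbf u,\mathbf v)=\|\Phi(\mathbf u)-\Phi(\mathbf v)\|^2.\tag{3}$$

By (A1) with $j'=j$ and Fubini's theorem, $E\,h^2(\mathbf U,\mathbf v)<\infty$ for some fixed $\mathbf v$. Hence $E\|\Phi(\mathbf U)\|^4<\infty$, which justifies all the moments used below. Let $S_j$ be the covariance matrix of $\Phi(\mathbf U)$ for $\mathbf U\sim F_j$, and write $\|S\|_F^2=\sum_{i,k}S(i,k)^2$.

**Lemma 2.2.** *If $\gamma'$ is completely monotone and (A1) holds, then $\|S_j\|_F\le\eta/2$ for $j=1,2$.*

Using Lemma 2.1 with $f=\|\Phi\|^2$, we now obtain the main theorem of Roy et al. (2020), together with a bound.

**Theorem 2.3.** *Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\gamma(0)=0$ and a completely monotone derivative. If (A1) holds and $\psi>0$, then for all $n_1,n_2\ge2$,*

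$$\Delta\le18\,(\eta/\psi)+36\,(\eta/\psi)^2.$$

*In particular, under (A1)–(A3), the misclassification probability of the gSAVG classifier tends to zero as $D\to\infty$.*

## 3 CONCLUDING REMARKS

The proof has no intermediate statements of convergence in probability, does not need the individual dissimilarities to concentrate, and does not use the characterization theorem of Baringhaus and Franz (2010). With absolute correlations, the setting in which the usual variance bound justifies the concentration lemma, it consists of Lemma 2.1 and the line (2). With signed correlations, it also uses Schoenberg's embedding. Example 1 shows that some such property of $\gamma$ is then unavoidable.

The argument gives more than the original statement. The sample sizes may vary arbitrarily with $D$, and $\psi$ may tend to zero provided that $\eta/\psi\to0$. Assumptions (A1) and (A2) are needed only for $j=j'$. Finally, $\gamma'$ may be constant, so the classifier of Chan and Hall (2009) is covered as well.

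## SUPPLEMENTARY MATERIAL

### A Proofs

**Proof of Lemma 2.1.** In (1), the coefficients of the terms containing any given observation sum to zero. So $T$ is unchanged when $h(\mathbf u,\mathbf v)$ is replaced by $h(\mathbf u,\mathbf v)-f(\mathbf u)-f(\mathbf v)$. The absolute values of all the coefficients sum to $1+\frac12+1+\frac12=3$. The triangle inequality for standard deviations therefore gives $\operatorname{Var}T\le9v$.

By (1), $ET=\psi/2$ if $\mathbf Z\sim F_1$, and $ET=-\psi/2$ if $\mathbf Z\sim F_2$. An error thus forces $|T-ET|\ge\psi/2$, and Chebyshev's inequality gives $\Delta\le36v/\psi^2$. $\square$

The next two proofs use the following identity for independent, square integrable random vectors $\xi,\zeta$ in $\ell^2$:

$$E\langle\xi,\zeta\rangle^2=\sum_{i,k}E(\xi_i\xi_k)\,E(\zeta_i\zeta_k).\tag{4}$$

It follows by expanding the square. Fubini's theorem applies because $\sum_{i,k}|\xi_i\xi_k\zeta_i\zeta_k|\le\|\xi\|^2\|\zeta\|^2$.

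**Proof of Lemma 2.2.** Take $j'=j$, and let $x$ and $y$ be the centered versions of $\Phi(\mathbf U)$ and $\Phi(\mathbf V)$. Give each coordinate $i$ of block $b$ the weight $w_i=(C_1/\operatorname{Var}W_b)^{1/2}$, or $w_i=1$ if $W_b$ is constant. By (A1), $w_i\ge1$. The sum of $(x_i-y_i)^2$ over block $b$ is $W_b/B$, so

$$Q=\sum_iw_i(x_i-y_i)^2=\sum_iw_ix_i^2+\sum_iw_iy_i^2-2\sum_iw_ix_iy_i$$

has variance $C_1B^{-2}\sum_{b,b'}\operatorname{Corr}(W_b,W_{b'})\le\eta^2$. The cross term has conditional mean zero given $x$, and also given $y$. It is therefore uncorrelated with the other two terms, and (4) gives

$$\eta^2\ge\operatorname{Var}Q\ge4E\Big(\sum_iw_ix_iy_i\Big)^2=4\sum_{i,k}w_iw_k\,S_j(i,k)^2\ge4\|S_j\|_F^2.\qquad\square$$

**Proof of Theorem 2.3.** Subtract a constant vector from $\Phi$ so that its means under $F_1$ and $F_2$ are $\mu$ and $-\mu$. This changes neither (3) nor the $S_j$. Taking expectations in (3) gives $\psi=8\|\mu\|^2$.

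The second moment matrix of $\Phi(\mathbf U)$ is $S_j+\mu\mu^\top$. By Lemma 2.2, its norm $\|\cdot\|_F$ is at most $\eta/2+\|\mu\|^2$, and the same holds for $\Phi(\mathbf V)$. Since $E\langle\Phi(\mathbf U),\Phi(\mathbf V)\rangle=\pm\|\mu\|^2$, identity (4) and the Cauchy–Schwarz inequality give, for all $j,j'$,

$$\operatorname{Var}\langle\Phi(\mathbf U),\Phi(\mathbf V)\rangle\le\big(\eta/2+\|\mu\|^2\big)^2-\|\mu\|^4=\eta^2/4+\eta\psi/8.$$

For $f=\|\Phi\|^2$, we have $h(\mathbf u,\mathbf v)-f(\mathbf u)-f(\mathbf v)=-2\langle\Phi(\mathbf u),\Phi(\mathbf v)\rangle$. So Lemma 2.1 applies with $v=\eta^2+\eta\psi/2$, which gives the stated bound. Under (A2) and (A3), $\psi>0$ for all large $D$ and $\eta/\psi\to0$. $\square$

### B Verification of Example 1

This section is not used in the proofs above. Let $B$ run through the multiples of five. In positions 1 to 4, put $e=1$ if the bits used by $\mathbf U_b$ and $\mathbf V_b$ agree, and $e=-1$ otherwise. For every $j,j'$, this sign is uniform.

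- In position 1, $W_b=(1-e)/2$, with standard deviation $1/2$.
- In positions 2, 3 and 4, $W_b=16$ if $e=-1$, while $W_b$ is uniform on $\{0,64\}$ if $e=1$. So $E(W_b\mid e)=24+8e$, and the standard deviation of $W_b$ is $24$.
- In position 5, $EW_b=1/2$ if $j=j'$, and $EW_b=9/2$ if $j\ne j'$.

Since $W_b\le64$, (A1) holds. Only position 5 contributes to $\psi$, so $\psi=8/5$ and (A3) holds.

If $j=j'=2$, the $W_b$ are independent. If $j\ne j'$, they are independent given the bit $s$ of the observation from $F_1$, with conditional laws that do not depend on $s$. So they are again independent.

If $j=j'=1$, all blocks in positions 1 to 4 share the same $e$, and the $W_b$ are independent given the two bits $s$. For $b\ne b'$, we thus have $\operatorname{Corr}(W_b,W_{b'})=a_ba_{b'}$, where $a_b=-1,\frac13,\frac13,\frac13,0$ in the five positions. As $\sum_ba_b=0$, the sum in (A2) equals $-\frac12\sum_ba_b^2=O(B)$. Hence (A2) holds in all cases.

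By the law of large numbers, applied conditionally on the bits $s$,

$$h(\mathbf U,\mathbf V)=\tilde h(1,1)+\theta e+o_P(1)\quad\text{if }j=j'=1,\qquad\text{where }\theta=\frac{3\cdot8-1/2}{5}=4.7.$$

In the other cases, $h(\mathbf U,\mathbf V)=\tilde h(j,j')+o_P(1)$.

Now let $\mathbf Z\sim F_1$. With probability $2^{-n_1}$, every $\mathbf X_l$ has the same bit $s$ as $\mathbf Z$. On this event, (1) gives

$$T=\psi/2-\theta+\theta/2+o_P(1)=-1.55+o_P(1).$$

Therefore $\liminf_{B\to\infty}P(T\le0)\ge2^{-n_1}$. $\square$
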